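# Optimality of Convex Approximations for Linear Programs with Many Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with an arbitrary number of chance constraints, each requiring $m$ randomly perturbed linear inequalities to hold jointly with probability at least $1-\alpha$. A method has conservatism $\rho$ if its solution is feasible and costs no more than the best solution withstanding $\rho$ times larger perturbations. Let $\gamma$ be the least conservatism of a convex approximation of the constraint, tractable or not. We prove that for every fixed distribution, $m$ and $\alpha$, no polynomial time algorithm has conservatism below $\gamma$, unless P = NP.

We then attain this bound in growing dimension. Let the perturbations be independent, finitely supported, of zero mean, and bounded by a fixed multiple of their standard deviations, and let $\alpha$ be below a constant depending on this multiple. For fixed $m$ and $\varepsilon$, an algorithm based on linear programming has conservatism $(1+\varepsilon)\gamma$ and runs in polynomial time, even for exponentially small $\alpha$. If an upper bound on $\gamma$ is supplied and a factor $1+\varepsilon$ in risk is allowed, that bound is attained within $1+\varepsilon$ for two further classes of independent, finitely supported perturbations: those with zero mean and bounded kurtosis, again for $\alpha$ below a constant, and all symmetric ones, for $\alpha\le\varepsilon/60$. The degrees of the polynomials depend on $\varepsilon$ and are very large.

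**Key words:** chance constraints, convex approximation, conservatism, hardness of approximation, extended formulations, large deviations.

## 1 Introduction

Let $\xi$ be a random vector in $\mathbb R^d$, let $\alpha\in(0,1)$ be a risk, and let $\rho\ge1$ be an uncertainty level. In the space of $m\times(d+1)$ matrices, put

$$Z_m(\rho,\alpha):=\Big\{z:\ z_{i0}\le0\ \ \forall i,\quad \mathrm{Prob}\Big\{\exists i:\ z_{i0}+\rho\sum_{j=1}^d z_{ij}\xi_j>0\Big\}\le\alpha\Big\}.$$

Our subject is the family of programs

$$\mathrm{Opt}(\rho,\alpha):=\min_{x\in\mathcal X}\ c^Tx\quad\text{subject to}\quad z^\nu(x)\in Z_m(\rho,\alpha),\quad \nu=1,\dots,N. \tag{1.1}$$

The polytope $\mathcal X$, the vector $c$ and the affine maps $z^\nu$ are given by rational data. The program to be solved is the one with $\rho=1$. Larger levels serve as a yardstick. Both the yardstick and the requirement $z_{i0}\le0$ of nominal feasibility are taken from Nemirovski and Shapiro [18, section 3.1].

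We say that an algorithm has *conservatism* $\rho$ if, whenever (1.1) is feasible at level $\rho$, it returns a point which is feasible at level 1 and costs at most $\mathrm{Opt}(\rho,\alpha)$.

The approach of [18] is to replace the usually nonconvex set $Z_m(1,\alpha)$ with a convex subset. Among the scalar approximations considered there, the tightest comes from Conditional Value at Risk (CVaR) [20], and it can be hard to evaluate. The Bernstein approximation is easy to evaluate. For independent bounded perturbations with zero means and variances comparable to their squared ranges, its conservatism is bounded in [18, Proposition 3.1] by $O(\sqrt{\log(1/\alpha)})$. Further constructions are surveyed in [17]. In fixed dimension and as $\alpha\to0$, CVaR is asymptotically exact in light-tailed models [6, 10], but not in heavy-tailed ones [6]. Other methods improve on it by leaving the framework of a single convex subset [8, 12]. Exact solution is NP-hard [15].

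Two basic questions remain. Is anything lost by seeking tractability through convexity? And can the best convex approximation be made tractable? Both concern the number

$$\gamma_m(\alpha):=\inf\{\rho\ge1:\ \operatorname{conv}Z_m(\rho,\alpha)\subset Z_m(1,\alpha)\}\in[1,\infty], \tag{1.2}$$

which we call the *convexity gap*. We prove the following.

* For every distribution, $m$ and $\alpha$, conservatism below $\gamma_m(\alpha)$ is NP-hard to achieve (Theorem 2.1). This holds even for algorithms tailored to that one distribution.
* For finitely supported distributions satisfying the assumptions of [18, Proposition 3.1] with a fixed constant, and for fixed $m$ and $\varepsilon$, one polynomial time algorithm achieves conservatism $(1+\varepsilon)\gamma_m(\alpha)$ (Theorem 3.2). The dimension, the distribution and the risk are part of its input. It need not know the gap.
* Behind this algorithm is a polynomial size linear description of $\operatorname{conv}Z_m(1,\alpha)$, accurate within $1+\varepsilon$ in the uncertainty level. With a further factor $1+\varepsilon$ in risk, and for small $\alpha$, such a description exists for independent, finitely supported perturbations which are symmetric, or have zero mean and bounded kurtosis (Theorem 3.1).

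Thus, in the setting of [18, Proposition 3.1], the best conservatism achievable in polynomial time is identified for each distribution separately. To our knowledge, no such characterization was available. CVaR does not attain it in general, even for random signs (Example 1).

The closest predecessor of the lower bound is [7], where adding a semialgebraic constraint that is not essentially convex to linear programming is shown to make exact feasibility NP-hard. We need a version with a gap. We obtain it by a decoding argument that is standard for promise constraint satisfaction [2, 3].

The closest predecessors of the upper bound are the approximation schemes for stochastic knapsack [5, 9, 14]. From them we borrow the enumeration of a few influential coordinates, dynamic programming over summaries of the others, and moment matching. Those schemes treat nonnegative sizes, and in [9, 14] the error in probability is additive. Tail probabilities of one given sum can be evaluated with relative error [13]. Here the sums are signed, the error must be relative or zero, and all feasible coefficient vectors must be described at once.

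Two limitations should be stated. The lower bound needs the number $N$ of chance constraints to grow, and says nothing about $N=1$. The upper bounds are complexity results, and the linear programs involved are far too large for practical use.

Section 2 proves the lower bound. Section 3 derives the upper bounds from a statement about decision diagrams. That statement is proved in section 4 for bounded perturbations and in section 5 for the other two classes. Two lemmas on tail probabilities are placed in the Appendix.

## 2 The convexity gap

Write $z[\rho]$ for the matrix obtained from $z$ by multiplying columns $1,\dots,d$ by $\rho$. Then $z\in Z_m(\rho,\alpha)$ if and only if $z[\rho]\in Z_m(1,\alpha)$.

The set $Z_m(\rho,\alpha)$ is a cone. It is closed by Fatou's lemma, and it shrinks as $\rho$ grows. Hence the inclusion in (1.2) holds exactly for $\rho\ge\gamma_m(\alpha)$. These are the levels $\rho$ for which some convex set lies between $Z_m(\rho,\alpha)$ and $Z_m(1,\alpha)$.

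The convex hull of a joint constraint splits by rows:

$$\operatorname{conv}Z_m(\rho,\alpha)=\big(\operatorname{conv}Z_1(\rho,\alpha)\big)^m. \tag{2.1}$$

Indeed, each row of a matrix in $Z_m$ lies in $Z_1$. Conversely, a matrix with one row in $Z_1$ and all other rows zero lies in $Z_m$, and the convex hull of a cone is closed under addition.

### 2.1 Can a nonconvex method be less conservative?

**Theorem 2.1** *Fix an arbitrary distribution of $\xi$, and fix $m$, $\alpha$ and $\rho$ with $1\le\rho<\gamma_m(\alpha)$. Unless* P = NP*, no polynomial time algorithm for the programs* (1.1) *has conservatism $\rho$.*

We use the hardness of Label Cover [1, 19]. An instance consists of a bipartite graph, a finite alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e=(v,w)$, where $v$ is the left endpoint. A labeling $\ell$ of the vertices satisfies $e$ if $\varphi_e(\ell(v))=\ell(w)$. For every $\tau>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish two cases:

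* some labeling satisfies all edges;
* every labeling satisfies less than a fraction $\tau$ of the edges.

**Proof.** $1^0$. Put $A=Z_m(\rho,\alpha)$ and $B=Z_m(1,\alpha)$, regarded as subsets of $\mathbb R^k$ with $k=m(d+1)$. There is a convex combination $\bar a=\sum_{l=1}^p\mu_la_l\notin B$ of points $a_l\in A$. Since $B$ is closed, $r:=\operatorname{dist}(\bar a,B)>0$. Let $\Delta=\max_l\|a_l-\bar a\|_2$.

Fix positive rationals $\theta\le r/(4\sqrt k)$ and $\tau\le r^2/(4\Delta^2)$, and rational vectors $a_l'$ with $\|a_l'-a_l\|_\infty\le\theta$. All these objects are constants of the reduction.

$2^0$. Take a Label Cover instance for this $\tau$. The variables of our program are a probability vector $\lambda_v$ on $\Sigma$ for each vertex $v$, and a vector $y_{v,g}\in[-\theta,\theta]^k$ for each left vertex $v$ and each map $g:\Sigma\to\{1,\dots,p\}$. The polytope $\mathcal X$ is defined by the further equations

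$$\lambda_w(\sigma')=\sum_{\sigma:\ \varphi_e(\sigma)=\sigma'}\lambda_v(\sigma)\qquad\text{for all } e=(v,w),\ \sigma'\in\Sigma. \tag{2.2}$$

We take $c=0$ and impose a chance constraint on each of the affine maps

$$z^{v,g}:=\sum_{\sigma}\lambda_v(\sigma)a'_{g(\sigma)}+y_{v,g}.$$

The program has polynomial size.

If a labeling $\ell$ satisfies all edges, let $\lambda_v$ be the unit mass at $\ell(v)$ and choose $y_{v,g}$ so that $z^{v,g}=a_{g(\ell(v))}\in A$. The program is then feasible at level $\rho$.

$3^0$. We claim that every point feasible at level 1 satisfies

$$\max_\sigma\lambda_v(\sigma)\ge\tau\quad\text{for all left vertices }v. \tag{2.3}$$

Suppose this fails at $v$. Choose the values $g(\sigma)$ independently according to $\mu$. Then

$$\mathbb E\Big\|\sum_\sigma\lambda_v(\sigma)a_{g(\sigma)}-\bar a\Big\|_2^2\le\Delta^2\sum_\sigma\lambda_v(\sigma)^2<\Delta^2\tau\le r^2/4.$$

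For some $g$, therefore, $\|z^{v,g}-\bar a\|_2<r/2+2\theta\sqrt k\le r$. Thus $z^{v,g}\notin B$, which proves the claim.

$4^0$. Suppose that a point of $\mathcal X$ satisfies (2.3). Give each left vertex a label of weight at least $\tau$, and give each right vertex $w$ a random label drawn from $\lambda_w$. By (2.2), each edge is satisfied with probability at least $\tau$. Hence some labeling satisfies at least a fraction $\tau$ of the edges.

An algorithm with conservatism $\rho$ would now decide Label Cover. Run it for its polynomial time bound, and check whether it has returned a point of $\mathcal X$ satisfying (2.3). ■

**Remark 2.1** The proof uses only that $A\subset B$, that $B$ is closed, and that $\operatorname{conv}A\not\subset B$. It therefore applies to ambiguous chance constraints, and to conservatism measured in risk instead of uncertainty level.

### 2.2 Examples

**Example 1: random signs.** Let $\xi$ be uniform on $\{-1,1\}^d$, with $d\ge3$ and $2^{-d}\le\alpha<2^{1-d}$. Then $(z_0,u)\in Z_1(1,\alpha)$ if and only if $z_0+V(u)\le0$, where

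$$V(u)=\|u\|_1-2\min_j|u_j|.$$

Let $V_0(u)$ be the sum of the $d-2$ largest $|u_j|$. We have $V_0\le V$. Equality holds at the points $\pm e_j$ and $(\pm1,\dots,\pm1)/(d-2)$, whose convex hull is the unit ball of $V_0$. So $\operatorname{conv}Z_1(1,\alpha)$ is given by $z_0+V_0(u)\le0$, a budgeted robust constraint [4].

The difference $V-V_0$ is the difference of the two smallest $|u_j|$. It is at most $V_0/(d-2)$, with equality at $(1,\dots,1,0)$. Therefore

$$\gamma_1(\alpha)=\frac{d-1}{d-2}.$$

At $u=(1,\dots,1)$ the CVaR equals $d-2+2^{1-d}/\alpha>d-1$, so the CVaR approximation has strictly larger conservatism. For $d=10$ and $\alpha=0.001$, conservatism $1.125$ is achieved by linear programming, anything smaller is NP-hard, and CVaR has conservatism above $1.24$.

**Example 2: two normal rows.** Let $\xi$ be standard normal, let $\alpha<1/2$, and let $\Phi$ be the normal distribution function. The cone $Z_1$ is convex. For two rows the union bound is attained when their random parts are opposite. By (2.1),

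$$\gamma_2(\alpha)=\Phi^{-1}(1-\alpha/2)/\Phi^{-1}(1-\alpha).$$

This is the conservatism obtained by splitting the risk equally between the rows, as suggested in [18, Remark 2.1].

## 3 Hull approximation

Fix a rational $\varepsilon\in(0,0.1]$ and an integer $\kappa\ge3$. From now on we assume:

**A1.** The variables $\xi_j$ are independent, finitely supported and not identically zero. Their atoms, the probabilities of the atoms, and $\alpha$ are rational and are listed in the input.

We also assume one of the following.

**B1.** $\mathbb E\xi_j=0$ and $\xi_j^2\le\kappa\,\mathbb E\xi_j^2$ almost surely for all $j$, and $\alpha\le1/(16\kappa)$.

**B2.** $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^4\le\kappa(\mathbb E\xi_j^2)^2$ for all $j$, and $\alpha\le1/(16\kappa)$.

**B3.** Every $\xi_j$ is symmetric about zero, and $\alpha\le\varepsilon/60$.

The hypotheses of [18, Proposition 3.1] imply B1 for a suitable $\kappa$, and B1 implies B2. Assumption B3 places no restriction on the tails. Put

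$$\beta:=\alpha\ \text{ under B1},\qquad \beta:=\alpha/(1+\varepsilon)\ \text{ otherwise}.$$

"Polynomial" means polynomial in the bit length of the input. "Constant" means depending only on $\varepsilon$ and $\kappa$.

**Theorem 3.1** *Under* A1 *and one of* B1–B3*, one can build in polynomial time a system of linear inequalities whose solution set projects onto a cone $C\subset\mathbb R^{d+1}$ with*

$$\operatorname{conv}Z_1(1+\varepsilon,\beta)\subset C\subset\operatorname{conv}Z_1(1,\alpha). \tag{3.1}$$

*For every $m$ and every rational $\rho\ge1$, the linear program*

$$\min_{x\in\mathcal X}\ c^Tx\quad\text{subject to: all rows of } z^\nu(x)[\rho]\text{ lie in }C,\quad\nu=1,\dots,N, \tag{3.2}$$

*has optimal value at most $\mathrm{Opt}((1+\varepsilon)\rho,\beta)$. If $\rho\ge\gamma_m(\alpha)$, all its feasible points are feasible for* (1.1) *at level 1 and risk $\alpha$.*

We call (3.2) the *hull approximation*. Up to the stated factors $1+\varepsilon$, it inherits the guarantee of every convex approximation. If P $\ne$ NP, it also inherits the guarantee of every polynomial time algorithm, by Theorem 2.1.

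The cone comes from a *diagram*. This is an acyclic graph with a source, a sink and $d$ consecutive layers of arcs. Every arc $e$ carries a nonempty interval $I_e$, possibly a single point, with rational or infinite endpoints. The diagram *accepts* $u\in\mathbb R^d$ if some path $e_1,\dots,e_d$ from source to sink has $u_j\in I_{e_j}$ for all $j$.

**Proposition 3.1** *Under the assumptions of Theorem 3.1, one can build in polynomial time a diagram such that*

(a) *every $u$ with $\mathrm{Prob}\{u^T\xi>1\}\le\beta$ is accepted;*

(b) *every accepted $u$ satisfies $\mathrm{Prob}\{u^T\xi>1+\varepsilon\}\le\alpha$.*

**Proof of Theorem 3.1.** We use the familiar passage from dynamic programs to flows [16]. Delete all arcs that lie on no path from source to sink. Let $l_e\le r_e$ be the endpoints of $I_e$. Define $C$ as the set of vectors $(z_0,u)$ for which there are a nonnegative flow $f$ of value $-z_0/(1+\varepsilon)$ and numbers $y_e$ with

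$$l_ef_e\le y_e\le r_ef_e,\qquad u_j=\sum_{e\text{ in layer }j}y_e .$$

Inequalities involving an infinite endpoint are omitted.

The polyhedral cone $C$ contains $(-1-\varepsilon,u)$ for every accepted $u$. By (a), it contains the points of $Z_1(1+\varepsilon,\beta)$ with $z_0<0$. The other points of that set are limits of these. This gives the left inclusion in (3.1).

For the right inclusion, note that $Z_1(1,\alpha)$ is a finite union of polyhedral cones, so its convex hull is closed. Any solution $(f,y)$ is a limit of solutions with all $f_e>0$, since we can add a small multiple of one such solution. When all $f_e>0$, decompose $f$ into paths and attach to each path the vector $(y_{e_j}/f_{e_j})_{j\le d}$. This vector is a limit of accepted vectors, so it satisfies the inequality in (b). Thus $(z_0,u)$ is a nonnegative combination of points of $Z_1(1,\alpha)$.

The statements about (3.2) follow from (3.1), (2.1) and (1.2). ■

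### 3.1 Bounds on feasible coefficients

Put $\eta:=1/\lceil14/\varepsilon\rceil$, so that $\varepsilon/15\le\eta\le\varepsilon/14<0.01$. Let $[x]_Q$ denote the projection of $x$ onto $[-Q,Q]$.

**Lemma 3.1** *Let $\mathrm{Prob}\{u^T\xi>1\}\le\alpha$.*

(i) *Under* B1 *or* B2*, $\operatorname{Var}(u^T\xi)\le16\kappa$. Under* B1*, it follows that $\sum_j\|u_j\xi_j\|_\infty^2\le16\kappa^2$.*

(ii) *Under* B2 *or* B3*, there is a constant integer $K\ge5$ such that*

$$\sum_j\mathbb E\,[u_j\xi_j]_1^2\le K-1,\qquad\sum_j\mathbb E\,[u_j\xi_j]_1\ge-K,\qquad\mathrm{Prob}\{\min_ju_j\xi_j<-K\}\le\eta .$$

**Proof.** Let $S=u^T\xi$. Under B2, put $\sigma^2=\mathbb ES^2$. Then $\mathbb ES^4\le\kappa\sigma^4$, and Hölder's inequality gives $\mathbb E|S|\ge\sigma/\sqrt\kappa$. Consequently

$$\frac{\sigma}{2\sqrt\kappa}\le\mathbb ES_+\le1+\sigma\sqrt\alpha\le1+\frac{\sigma}{4\sqrt\kappa}.$$

This proves (i). It also gives (ii) with $K=16\kappa/\eta$, by Chebyshev's inequality and the bound $[x]_1\ge x-x^2$.

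Under B3, Lévy's inequality gives

$$\mathrm{Prob}\{\max_j|u_j\xi_j|>1\}\le2\,\mathrm{Prob}\{|S|>1\}\le4\alpha\le\eta.$$

The sum $S'=\sum_j[u_j\xi_j]_1$ therefore has zero mean and satisfies $\mathrm{Prob}\{|S'|>1\}\le6\alpha$. If $w$ is its variance, then $\mathbb E(S')^4\le3w^2+w$. Were $w>4$, the Paley–Zygmund inequality would give $\mathrm{Prob}\{|S'|>1\}\ge\frac9{16}w^2/(3w^2+w)>1/6$. So (ii) holds with $K=5$. ■

### 3.2 Tuning

We do not know how to compute $\gamma_m(\alpha)$ efficiently. For bounded perturbations this is unnecessary, because tuning in the spirit of [18, section 5] can be given a guarantee.

**Theorem 3.2** *Fix $m$, $\varepsilon$ and $\kappa$. There is a polynomial time algorithm which takes as input a distribution and a risk satisfying* A1 *and* B1*, together with a program* (1.1)*, and has conservatism $(1+\varepsilon)^3\gamma_m(\alpha)$.*

**Proof.** By Lemma 3.1(i) and convexity, every $(z_0,u)\in\operatorname{conv}Z_1(1,\alpha)$ satisfies

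$$\Big(\sum_j\|u_j\xi_j\|_\infty^2\Big)^{1/2}\le-4\kappa z_0. \tag{3.3}$$

In particular $\gamma:=\gamma_m(\alpha)\le4\kappa\sqrt d$.

Solve (3.2) for all $\rho=(1+\varepsilon)^i\le8\kappa d$, $i\ge0$. Test each resulting matrix $z^\nu(x)$ as follows. By (3.3), its nonzero rows can be normalized to $z_{i0}=-1$, and then $|z_{ij}\xi_j|\le4\kappa$. Round these terms up to multiples of $\varepsilon/(2d)$. Compute the joint law of the rounded row sums by convolution, which takes polynomial time for fixed $m$. The matrix passes if the probability that some sum exceeds 1 is at most $\alpha$. Return the cheapest candidate all of whose matrices pass.

A matrix that passes lies in $Z_m(1,\alpha)$. A tested matrix in $Z_m(1+\varepsilon,\alpha)$ passes, since $1-\varepsilon/2\ge1/(1+\varepsilon)$.

One of the values of $\rho$ lies in $[(1+\varepsilon)\gamma,(1+\varepsilon)^2\gamma]$. For this value, $\operatorname{conv}Z_m(\rho,\alpha)\subset Z_m(1+\varepsilon,\alpha)$, so its candidate passes. By Theorem 3.1, this candidate exists and costs at most $\mathrm{Opt}((1+\varepsilon)^3\gamma,\alpha)$ whenever that value is finite. ■

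**Remark 3.1** Pairwise independence would not suffice for Theorem 3.1. Let $\xi_{ij}=s_is_j$, $i<j\le n$, with independent random signs $s_i$, and let $\alpha=2^{-n-1}$. Then $Z_1(1,\alpha)$ is the convex cone $z_0+\max_s\sum u_{ij}s_is_j\le0$. Setting $u_{ij}=-1$ on the edges of a graph and $0$ elsewhere, a cone satisfying (3.1) approximates the maximum cut within $1+\varepsilon$. For small $\varepsilon$, this is impossible in time polynomial in $n$ unless P = NP [1].

## 4 The diagram for bounded perturbations

Both diagrams below follow the same plan. Each interval for $u_j$ determines a random variable $X_j$ approximating $u_j\xi_j$. A path thus determines a tuple $(X_1,\dots,X_d)$ of independent variables, whose sum we denote by $S$.

We enumerate polynomially many *guesses* and build one graph for each. A guess includes a set $H$ of constantly many coordinates, together with their intervals. A node is a *record* of constantly many rounded statistics of the other coordinates read so far. We keep only the terminal nodes that pass a test. Finally, we merge the roots into a source and the surviving terminal nodes into a sink.

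Put $h=\eta/d$. In this section B1 holds, and $v:=16\kappa^2$.

**Construction.** Take the constant $\delta$ from Lemma A.1 and put $Q=v/\delta+3$. Choose a polynomially bounded positive integer $t_{\max}$ such that $e^{-2\eta t_{\max}}$ is smaller than the mass of every atom of $\xi$.

Let $b_j=\|\xi_j\|_\infty$. Round $u_jb_j$ toward zero to a multiple $lh$ of $h$, and put $X_j=lh\,\xi_j/b_j$. We keep the intervals with $|l|h\le4\kappa$. Then $|S-u^T\xi|\le\eta$.

A guess consists of:

* a set $H$ with $|H|\le v/\delta^2$, and intervals with $\|X_j\|_\infty>\delta$ for $j\in H$;
* at most $16Q/\eta+2$ multiples $t_1<t_2<\cdots$ of $\eta/(8v)$, starting at $-t_{\max}$ and ending at $t_{\max}$.

For $j\notin H$ we allow only intervals with $\|X_j\|_\infty\le\delta$. Let $T=\sum_{j\notin H}X_j$ and $\Lambda(t)=\log\mathbb Ee^{tT}$. The record contains:

* $\sum_{j\notin H}\|X_j\|_\infty^2$, which is a multiple of $h^2$;
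* $\operatorname{Var}T$, with each summand rounded up to a multiple of $\delta/d$;
* each $\Lambda'(t_i)$, with each summand approximated within $h/8$ by a multiple of $h/8$.

These statistics are additive and take polynomially many values.

At each terminal node choose one tuple reaching it as a *reference*, with sum $\widetilde S$. Let $\widetilde S^{\uparrow}$ be that sum after each term is rounded up to a multiple of $h$. The node passes if:

1. $\sum_{j=1}^d\|X_j\|_\infty^2\le v$;
2. consecutive recorded values of $\Lambda'(t_i)$, projected onto $[-Q,Q]$, differ by at most $\eta/2$;
3. $\mathrm{Prob}\{\widetilde S^{\uparrow}>1+6\eta\}\le\alpha$.

The last probability is computed exactly by convolution.

**Proof of Proposition 3.1 under B1.** Consider two tuples, with sums $S$ and $S'$, reaching a node that satisfies tests 1 and 2. Derivatives of logarithmic moment generating functions are monotone. Hence the two functions $[\Lambda']_Q$ differ by at most $\eta/2+\eta/4$ throughout $[-t_{\max},t_{\max}]$. Also $|\sum_{j\in H}X_j|\le v/\delta$. Conditioning on this sum and applying Lemma A.1, we get

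$$\mathrm{Prob}\{S'>s+4\eta\}\le\mathrm{Prob}\{S>s\},\qquad1\le s\le2. \tag{4.1}$$

If $u$ is accepted, test 3 and (4.1) give $\mathrm{Prob}\{S>1+10\eta\}\le\alpha$. Since $11\eta\le\varepsilon$, (b) follows.

Now let $u$ be as in (a). By Lemma 3.1(i), its tuple satisfies test 1, and $H=\{j:\|X_j\|_\infty>\delta\}$ is an admissible set. Since $\Lambda''\le v$, the function $[\Lambda']_Q$ grows by at most $\eta/8$ between adjacent multiples of $\eta/(8v)$. Select successive $t_i$ at the first multiple where it has grown by at least $\eta/8$, and finish at $t_{\max}$. The guess is admissible, and the true increments are at most $\eta/4$. So test 2 holds.

Finally, $\mathrm{Prob}\{S>1+\eta\}\le\alpha$. By (4.1), $\mathrm{Prob}\{\widetilde S>1+5\eta\}\le\alpha$, which gives test 3. ■

## 5 The case of heavy tails

Now assume B2 or B3, with $\beta=\alpha/(1+\varepsilon)$. Many coordinates may have rare large values, so we cannot enumerate them all. We separate these values from the small fluctuations and show that the two parts may be treated as independent.

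### 5.1 Rounding and constants

Take $K$ from Lemma 3.1 and set

$$X_j:=\min\big\{dK+2,\ \max\{-K,\ h\lceil u_j\xi_j/h\rceil\}\big\},\qquad w_j:=\mathbb E[X_j]_1^2 .$$

The $u_j$-axis splits into polynomially many points and open intervals on which $X_j$, as a function of $\xi_j$, does not change. These are the intervals of the diagram.

If any term is cut off from above, then $S>2$. Therefore

$$\mathrm{Prob}\{u^T\xi>s\}\le\mathrm{Prob}\{S>s\},\qquad s\le2. \tag{5.1}$$

We use Harris' inequality [11]: two events that are nondecreasing functions of the same independent real variables are nonnegatively correlated. For $u$ as in Proposition 3.1(a), apply it to $\{S>1+\eta\}$ and $\{\min_ju_j\xi_j\ge-K\}$. Their intersection implies $u^T\xi>1$. Together with Lemma 3.1(ii), this gives

$$\sum_jw_j\le K,\qquad\sum_j\mathbb E[X_j]_1\ge-K,\qquad\mathrm{Prob}\{S>1+\eta\}\le\frac{\beta}{1-\eta}. \tag{5.2}$$

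Call a tuple satisfying (5.2) *good*. Define the constants of this section by

$$v=2K^3+1,\qquad L=2K^2+\lceil\sqrt{v/\eta}\,\rceil,\qquad Q=2L+2,\qquad\delta=\frac{\eta^2}{48Q},$$

$$M=L+\frac{2K}{\delta^2}+2,\qquad\theta=\frac{\eta\delta}{3M},\qquad\omega=\frac{\eta^2\theta^2}{2K^2}.$$

Since $X_j\ge-K$, we have

$$\mathbb E\min(X_j,1)\ge\mathbb E[X_j]_1-Kw_j,\qquad\mathbb E\min(X_j,1)^2\le K^2w_j. \tag{5.3}$$

For a good tuple, Chebyshev's inequality then yields

$$\mathrm{Prob}\{S\le-L\}\le\eta. \tag{5.4}$$

### 5.2 Separating the jumps

Call $j$ *light* if $w_j\le\omega$, and say that $j$ *jumps* if $X_j>\delta$. A jump has probability at most $w_j/\delta^2$, which is at most $1/2$ for light $j$. For light $j$, let $U_j$ have the law of $X_j$ conditioned on not jumping. Then

$$\mathbb EU_j^2\le2K^2w_j,\qquad\mathbb E|U_j|\le\eta\theta. \tag{5.5}$$

Realize each light $X_j$ as follows. Draw a copy $X_j'$ of it independently of $U_j$. Put $X_j=X'_j$ if $X_j'>\delta$, and $X_j=U_j$ otherwise. Thus $X_j\ge U_j$. Define the *label*

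$$Y_j:=\begin{cases}0,&X_j'\le\delta,\\ \min\{M,\ \theta\lceil X'_j/\theta\rceil+\theta\},&X'_j>\delta.\end{cases}$$

There are at most $M/\theta$ nonzero labels, and all exceed $\delta$. If $Y_j>0$, then $X_j\ge Y_j-2\theta$. If $0<Y_j<M$, then also $X_j\le Y_j-\theta$.

A set as a subscript denotes summation, as in $Y_J=\sum_{j\in J}Y_j$. Given a set $H$ whose complement $H^c$ consists of light indices, put

$$S^*:=\begin{cases}X_H+U_{H^c}+Y_{H^c},&Y_{H^c}<M,\\+\infty,&\text{otherwise}.\end{cases}$$

The three sums on the right are independent.

**Lemma 5.1** (i) *For every tuple, every such $H$ and every $s$,*

$$\mathrm{Prob}\{S^*>s\}\ge(1-\eta)\,\mathrm{Prob}\{S>s\}.$$

(ii) *For a good tuple, $H$ can be chosen with size bounded by a constant and with*

$$\mathrm{Prob}\{S^*>1+2\eta\}\le\frac{\mathrm{Prob}\{S>1+\eta\}}{(1-\eta)(1-2\eta)}.$$

**Proof.** (i) Condition on all $X_j$, and let $J\subset H^c$ be the set of indices that jump. The variables $U_j$, $j\in J$, keep their original laws. We have $S^*-S\ge\sum_{j\in J}(U_j+\theta)$. By (5.5) and Markov's inequality, the right side is nonnegative with probability at least $1-\eta$.

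(ii) $1^0$. *Choice of $H$.* Put $n_0=M/\delta$ and $k=\lceil2\theta^{-1}(M+K^3/(\eta\theta))\rceil$. Choose a constant integer $R>k+n_0$ so large that

$$(1+\chi)^k\le\frac1{1-\eta},\qquad\text{where}\quad\chi:=\frac{M}{\theta}\cdot\frac{n_0+1}{R-k-n_0}.$$

Let $I$ be the set of light indices and $H_0$ its complement. For each possible nonzero label $b$, select $R$ indices of $I$ with the largest values of $\mathrm{Prob}\{Y_j=b\}$, or all of $I$ if $|I|\le R$. Let $H_1$ be the union of these selections, and put $H=H_0\cup H_1$. Then $|H|\le K/\omega+RM/\theta$. Write $\mathcal E=\{S^*>1+2\eta\}$.

$2^0$. *Discarding large negative fluctuations.* Let $U=X_{H_0}+U_I$, so that $S\ge U$. Replacing $X_j$ with $X_j\mathbb 1_{\{X_j\le\delta\}}$ for $j\in H_0$ only decreases $U$. By (5.3) and (5.5), the $j$-th term of the resulting sum has mean at least $\mathbb E[X_j]_1-(K+2\delta^{-2})w_j$ and variance at most $2K^2w_j$. Hence $\mathrm{Prob}\{U<2-M\}\le\eta$.

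Let $\Gamma=\sum_{j\in I}(|U_j|-\theta/2)_+$. Since $(|x|-\theta/2)_+\le x^2/(2\theta)$, we have $\mathbb E\Gamma\le K^3/\theta$. The event

$$\mathcal G:=\{U\ge2-M,\ \ U-\Gamma\ge2-M-K^3/(\eta\theta)\}$$

therefore has probability at least $1-2\eta$.

The function $x-(|x|-\theta/2)_+$ is nondecreasing. So $\mathcal G$ is nondecreasing in $(X_j)_{j\in H_0}$ and $(U_j)_{j\in I}$, and it depends on nothing else. For fixed $(X'_j)_{j\in I}$, the event $\mathcal E$ is nondecreasing in the same variables. Harris' inequality gives

$$\mathrm{Prob}(\mathcal E\cap\mathcal G)\ge(1-2\eta)\,\mathrm{Prob}(\mathcal E).$$

It now suffices to fix values of $(X_j)_{j\in H_0}$ and $(U_j)_{j\in I}$ in $\mathcal G$ and to prove the conditional inequality

$$\mathrm{Prob}\{S>1+\eta\}\ge(1-\eta)\,\mathrm{Prob}(\mathcal E). \tag{5.6}$$

$3^0$. *Reduction to labels.* Let $D=\{j\in I:|U_j|>\theta\}$. If $|D|>k$, then $\Gamma>k\theta/2$. In that case $S\ge U>2$, and (5.6) holds.

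Suppose $|D|\le k$. Condition also on $X'_j$ for $j\in H_1\cap D$, and put $F=I\setminus(H_1\cap D)$. The labels indexed by $F$ remain independent with their original laws. The number $U':=X_{F^c}+U_F$ is now fixed, and $U'\ge U\ge2-M$. Thus $y:=1+2\eta-U'<M$. We claim that

$$\mathcal E\subset\{Y_F>y\},\qquad\{Y_{I\setminus D}>y\}\subset\{S>1+\eta\}. \tag{5.7}$$

For the first inclusion we may assume $Y_F<M$. Then $X_j\le U_j+Y_j$ for $j\in H_1\setminus D$, and so $S^*\le U'+Y_F$.

For the second, a jump at $j\in I\setminus D$ has $X_j-U_j\ge Y_j-3\theta\ge(1-\eta/M)Y_j$. Therefore $S\ge U'+(1-\eta/M)Y_{I\setminus D}$. If $Y_{I\setminus D}>y$, this exceeds $U'+y-\eta=1+\eta$.

$4^0$. *Restoring the omitted labels.* The set $F$ is obtained from $I\setminus D$ by adding at most $k$ indices, none in $H_1$. Add them one at a time. Let $J$ be the current set and $i$ the next index.

For each nonzero label $b$, the set $J$ contains a subset $J_b$ of at least $R-k$ indices with $\mathrm{Prob}\{Y_j=b\}\ge\mathrm{Prob}\{Y_i=b\}$. When $Y_J\le y$, at most $n_0$ labels in $J$ are nonzero. Consequently

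$$\begin{aligned}
&(R-k-n_0)\,\mathrm{Prob}\{Y_i=b\}\,\mathrm{Prob}\{y-b<Y_J\le y\}\\
&\qquad\le\sum_{j\in J_b}\mathrm{Prob}\{Y_j=b\}\,\mathrm{Prob}\{Y_j=0,\ y-b<Y_{J\setminus\{j\}}\le y\}\\
&\qquad\le\sum_{j\in J_b}\mathrm{Prob}\{Y_j=b,\ y-b<Y_{J\setminus\{j\}}\le y\}\\
&\qquad\le(n_0+1)\,\mathrm{Prob}\{Y_J>y\}.
\end{aligned}$$

In the last step, each event in the sum implies $Y_J>y$, and at most $n_0+1$ of them can occur together.

Summing over $b$ gives $\mathrm{Prob}\{Y_J+Y_i>y\}\le(1+\chi)\,\mathrm{Prob}\{Y_J>y\}$. Iterating this and using (5.7), we obtain (5.6). ■

### 5.3 Building the diagram

Let $\mathcal S=\eta\mathbb Z\cap[-Q,Q]$, and put

$$t_0=\frac1{4\delta},\qquad t_{\max}=t_0+\Big\lceil\frac{1+\log(1/(\eta\beta))}{\eta}\Big\rceil.$$

Let $\mathcal T$ be the class of finite sums of independent, zero mean variables with values in $[-K-1,2\delta]$ and total variance at most $v$. Take the constants $\pi$, $q$ and $\zeta$ from Lemma A.2.

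**Guesses and records.** A guess consists of a set $H$ of the size allowed by Lemma 5.1(ii), intervals for $j\in H$, and an integer $t(s)\in[0,t_{\max}]$ for each $s\in\mathcal S$. Outside $H$ we allow only intervals that make the index light.

Write $U_{H^c}=a+T$ with $a=\mathbb EU_{H^c}$, and let $\Lambda(t)=\log\mathbb Ee^{tT}$. The record contains:

* a number $\widehat a\in[a,a+\eta]$, obtained by rounding each mean up to a multiple of $h$;
* the cumulants of $T$ of orders $2,\dots,q$, with each summand rounded up to a multiple of $\zeta/d$;
* for each $s\in\mathcal S$, a number $\widehat\Lambda_s\in[\Lambda(t(s)),\Lambda(t(s))+1/2]$, obtained by approximating each summand from above by a multiple of $1/(4d)$;
* numbers $r_b$, $b\in\theta\mathbb Z\cap[0,M]$, approximating the law of $\min(Y_{H^c},M)$.

The $r_b$ are updated by convolution, with all values at least $M$ merged. After each step, their nonzero values are rounded up to integer powers of $1+\eta/d$. Thus

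$$\mathrm{Prob}\{\min(Y_{H^c},M)=b\}\le r_b\le e^\eta\,\mathrm{Prob}\{\min(Y_{H^c},M)=b\}. \tag{5.8}$$

A nonzero $r_b$ is at least the smallest mass of an atom of $\xi$, so only polynomially many powers occur. The other entries are polynomially bounded multiples of an inverse polynomial. Hence the diagram has polynomial size.

**The test.** Discard the terminal nodes with recorded variance above $v$. At every remaining node, all arriving tuples have $T\in\mathcal T$. Choose a reference tuple there, with centered sum $\widetilde T$.

For $s\in\mathcal S$, compute a rational $g_0(s)$ between $\exp\{\widehat\Lambda_s-t(s)s\}$ and $e^{1/2}$ times this number, and put

$$g(s):=\min\big\{g_0(s),\ \mathrm{Prob}\{\widetilde T>s-\eta\}+\eta\pi\big\}.$$

For $s<-Q$ put $g(s)=1$. For other real $s$, use the value at the largest point of $\mathcal S$ not exceeding $s$. The node passes if

$$\Psi:=r_M+\sum_{b<M}r_b\,\mathbb E\,g(1+6\eta-\widehat a-b-X_H)\le(1+12\eta)\beta .$$

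The laws of $X_H$ and $\widetilde T$ are computed by convolution on a grid of polynomial size. So the test takes polynomial time.

**Proof of Proposition 3.1 under B2 or B3.** $1^0$. By the exponential Chebyshev inequality and Lemma A.2(i), every tuple arriving at the node satisfies $\mathrm{Prob}\{T>s\}\le g(s)$ for all real $s$. With (5.8) this gives $\mathrm{Prob}\{S^*>1+6\eta\}\le\Psi$. For accepted $u$, (5.1) and Lemma 5.1(i) yield

$$\mathrm{Prob}\{u^T\xi>1+6\eta\}\le\frac{1+12\eta}{1-\eta}\,\beta\le(1+14\eta)\beta\le\alpha .$$

This proves (b).

$2^0$. Let $u$ be as in (a), so that its tuple is good. Guess $H$ according to Lemma 5.1(ii). By (5.5), the recorded variance is at most $2K^3+\zeta\le v$. For each $s\in\mathcal S$, guess $t(s)$ according to the second alternative of Lemma A.2(ii) if it holds, and arbitrarily otherwise.

In the second alternative, $g_0(s)\le\max\{\mathrm{Prob}\{T>s-2\eta\},\eta\beta\}$. In the first, Lemma A.2(i) gives

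$$g(s)\le\mathrm{Prob}\{T>s-2\eta\}+2\eta\pi\le(1+2\eta)\,\mathrm{Prob}\{T>s-2\eta\}.$$

Also $\mathrm{Prob}\{|T|\ge L\}\le\eta$, which takes care of $s<-Q$. Hence, for all real $s$,

$$g(s)\le(1+2\eta)\,\mathrm{Prob}\{T>\min(s,Q)-3\eta\}+\eta\beta .$$

Substituting this into $\Psi$, we get

$$\Psi\le e^\eta\Big((1+2\eta)\,\mathrm{Prob}\{S^*>1+2\eta\ \text{ or }\ T>Q-3\eta\}+\eta\beta\Big). \tag{5.9}$$

$3^0$. The variable $W=S^*-T$ is independent of $T$. By (5.4) and Lemma 5.1(i), $\mathrm{Prob}\{S^*>-L\}\ge1-2\eta$. Therefore $\mathrm{Prob}\{W>-2L\}\ge1-3\eta$.

The inequalities $T>Q-3\eta$ and $W>-2L$ together imply $S^*>1+2\eta$. So the probability in (5.9) is at most $\mathrm{Prob}\{S^*>1+2\eta\}/(1-3\eta)$. Lemma 5.1(ii) and (5.2) now give

$$\Psi\le e^\eta\Big(\frac{1+2\eta}{1-7\eta}+\eta\Big)\beta\le(1+12\eta)\beta ,$$

since $\eta<0.01$. The node passes, which proves (a). ■

## Appendix

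Both lemmas use Cramér's change of measure. For a zero mean sum $T$ with $\Lambda(t)=\log\mathbb Ee^{tT}$, let $\mathrm{Prob}_t$ have density $e^{tT-\Lambda(t)}$. Under it the summands remain independent, and $T$ has mean $\Lambda'(t)$ and variance $\Lambda''(t)$. The function $\Lambda$ is nonnegative, and it is nondecreasing for $t\ge0$.

**Lemma A.1** *For $\eta\in(0,0.01]$ and $v\ge1$ there is a rational $\delta>0$ with the following property, for all $Q\ge1$ and $t_{\max}>0$. Let $T$ and $\widetilde T$ be finite sums of independent, finitely supported, zero mean variables, with logarithmic moment generating functions $\Lambda$ and $\widetilde\Lambda$. Assume that:*

* *in each sum, the summands are bounded by $\delta$ in absolute value, and their squared sup norms add up to at most $v$;*
* *$|\operatorname{Var}T-\operatorname{Var}\widetilde T|\le\delta$;*
* *$|[\Lambda'(t)]_Q-[\widetilde\Lambda'(t)]_Q|\le\eta$ for $|t|\le t_{\max}$;*
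* *all atoms of $T$ and $\widetilde T$ have mass greater than $e^{-2\eta t_{\max}}$.*

*Then, for $|s|\le Q-1$,*

$$\mathrm{Prob}\{\widetilde T\ge s+4\eta\}\le\mathrm{Prob}\{T>s\}. \tag{A.1}$$

**Proof.** $1^0$. We have $\Lambda''\le v$. Let $c_0$ be half the probability that a standard normal variable has absolute value below $\eta/(2\sqrt v)$. For sufficiently small $\delta$,

$$\mathrm{Prob}_t\{|T-\Lambda'(t)|<\eta/2\}\ge c_0\quad\text{for all }t. \tag{A.2}$$

If $\Lambda''(t)\le\eta^2/8$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem, whose error is $O(\delta/\eta)$. Put

$$t_*=\eta^{-1}\log(1/c_0),\qquad p_*=c_0\exp\{-t_*(vt_*+\eta)\}.$$

$2^0$. We prove (A.1) when $s\le Q-1$ and $\mathrm{Prob}\{T>s\}<p_*$. By (A.2) with $t=0$, we have $s+\eta>0$. Wherever $0\le t\le t_{\max}$ and $\Lambda'(t)\le s+\eta$, the assumptions give $\widetilde\Lambda'(t)\le\Lambda'(t)+\eta$.

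If $\Lambda'(t_{\max})\le s+\eta$, it follows that the left side of (A.1) is at most $e^{-2\eta t_{\max}}$. It is therefore zero.

Otherwise $\Lambda'(t)=s+\eta$ for some $t\in(0,t_{\max})$. By (A.2) and the bound $\widetilde\Lambda(t)\le\Lambda(t)+\eta t$,

$$\mathrm{Prob}\{T>s\}\ge c_0e^{\Lambda(t)-t(s+3\eta/2)},\qquad\mathrm{Prob}\{\widetilde T\ge s+4\eta\}\le e^{\Lambda(t)-t(s+3\eta)}.$$

If $t<t_*$, then $s+\eta\le vt_*$, and the first bound contradicts $\mathrm{Prob}\{T>s\}<p_*$. So $t\ge t_*$, and the two bounds imply (A.1).

$3^0$. Apply step $2^0$ to $-\widetilde T$, $-T$ and $-s-4\eta$, in place of $T$, $\widetilde T$ and $s$. It shows that (A.1) also holds when $\mathrm{Prob}\{\widetilde T<s+4\eta\}<p_*$. Any counterexample thus satisfies

$$\mathrm{Prob}\{\widetilde T\ge s+4\eta\}>\mathrm{Prob}\{T>s\}\ge p_*,\qquad\mathrm{Prob}\{T\le s\}>p_* .$$

Suppose there are counterexamples with $\delta\to0$. Their values of $s$ are bounded, by Chebyshev's inequality. Along a subsequence, $s\to s_0$ and the variances converge. By Lindeberg's theorem, both sums converge in law to the same normal variable $G$, possibly degenerate. In the limit,

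$$\mathrm{Prob}\{G\ge s_0+4\eta\}\ge\max\{p_*,\mathrm{Prob}\{G>s_0\}\},\qquad\mathrm{Prob}\{G\le s_0\}\ge p_*.$$

So $G$ is nondegenerate and gives no mass to $(s_0,s_0+4\eta)$, which is impossible. ■

**Lemma A.2** *Use the notation of section 5, and fix a rational $\pi$ with $0<\pi\le\frac14e^{-4vt_0^2}$.*

(i) *There are a constant integer $q\ge2$ and a constant rational $\zeta\in(0,1]$ with the following property. If the cumulants of $T,\widetilde T\in\mathcal T$ of orders up to $q$ differ by at most $\zeta$, then for all $s$,*

$$\mathrm{Prob}\{T>s\}\le\mathrm{Prob}\{\widetilde T>s-\eta\}+\eta\pi .$$

(ii) *Let $T\in\mathcal T$ and $|s|\le Q$. Then either $\mathrm{Prob}\{T>s-2\eta\}\ge\pi$, or some integer $t\in[0,t_{\max}]$ satisfies*

$$e^{\Lambda(t)+1-ts}\le\max\big\{\mathrm{Prob}\{T>s-2\eta\},\ \eta\beta\big\}.$$

**Proof.** (i) Suppose not. Then there are pairs $T_n,\widetilde T_n\in\mathcal T$ whose first $n$ cumulants differ by at most $1/n$, and whose Lévy distance is at least $\eta\pi$.

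The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{|T|/(K+1)}\le2e^v$ on $\mathcal T$. Along a subsequence, both sequences therefore converge in law, together with all their moments. The two limits have equal moments and a finite exponential moment. Hence they coincide, a contradiction.

(ii) For $t>0$ and $x\le2\delta$, $x\ne0$,

$$x^2e^{tx}=\frac{x}{1-e^{-tx}}\;x(e^{tx}-1)\le(2\delta+1/t)\,x(e^{tx}-1).$$

Apply this to each summand, take expectations, and use that its mean is zero. Dividing by its moment generating function and summing, we obtain

$$\Lambda''(t)\le6\delta\,\Lambda'(t)=\frac{\eta^2}{8Q}\,\Lambda'(t),\qquad t\ge t_0. \tag{A.3}$$

There are three cases.

*Case 1: $\Lambda'(t_0)>s-\eta$.* Put $w=\Lambda'(t_0)-s+2\eta>\eta$. By (A.3) and Chebyshev's inequality,

$$\mathrm{Prob}_{t_0}\{T\le s-2\eta\}\le\frac{\eta^2(w+Q)}{8Qw^2}\le\frac12 .$$

The Cauchy–Schwarz inequality then gives $\frac14\le e^{\Lambda(2t_0)}\,\mathrm{Prob}\{T>s-2\eta\}$. Each summand times $2t_0$ is at most 1, so $\Lambda(2t_0)\le4vt_0^2$. The first alternative holds.

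*Case 2: $\Lambda'(t_{\max})\le s-\eta$.* Then $\Lambda(t_{\max})+1-t_{\max}s\le1-\eta t_{\max}\le\log(\eta\beta)$.

*Case 3: $\Lambda'(t)=s-\eta$ for some $t\in[t_0,t_{\max}]$.* By (A.3), $\Lambda''(t)\le\eta^2/8$. Hence $\mathrm{Prob}_t\{|T-s+\eta|<\eta/2\}\ge1/2$, and

$$\mathrm{Prob}\{T>s-2\eta\}\ge\tfrac12\,e^{\Lambda(t)-ts+t\eta/2}.$$

Replacing $t$ with $\lfloor t\rfloor$ increases $\Lambda(t)-ts$ by at most $Q$. Since $t\eta/2\ge t_0\eta/2\ge Q+2$, the second alternative holds for $\lfloor t\rfloor$. ■
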